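\documentclass[11pt]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.4in]{geometry}

\numberwithin{theorem}{section}
\numberwithin{lemma}{section}

\title{Bidding Without Dead Ends:\\ How Much GARP Is There in Relaxed WARP?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A relaxed revealed preference rule requires every cycle of at most $k+1$ bids to have mean length at least $-\epsilon$. Such a rule may leave a bidder with no feasible bid. We ask how irrational a bidder can be if she must always avoid this fate. We consider $n$ indivisible items whose prices may rise or fall independently within a box. For $k\le n/1000$, we show that her worst-case additive deviation from rationality is $\Theta(\epsilon n^2/k)$, where the upper bound is independent of the size of the prices. For $k\ge 8n$ the deviation is at most $3\epsilon$. The case $k=1$ is a stability version, of optimal order, of the Saks--Yu theorem for box domains. Moreover, if past bids deviate from rationality by more than $6n^2\epsilon$, then the auctioneer can force a dead end in a number of rounds that is linear in $n$ up to logarithmic factors, and linearly many rounds can be necessary. The box is essential: on a general convex set of prices the deviation can be $2^{\Omega(n)}\epsilon$.
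\end{abstract}

\section{Introduction}

An iterative auction is informative only if the bids made in its different rounds reflect the same preferences. Revealed preference theory says how this can be checked. By the theorem of Afriat~\cite{Afr67}, or its quasilinear counterpart due to Rochet~\cite{Roc87}, one valuation function explains all the bids exactly when they satisfy the {\em generalized axiom of revealed preference} ({\sc garp}). This axiom constrains every cycle of bids, whereas the {\em weak axiom} ({\sc warp}) constrains only pairs. Both have been turned into activity rules; see Ausubel, Cramton and Milgrom~\cite{ACM06} and Harsha et al.~\cite{HBP10}.

Boodaghians and Vetta~\cite{BV15} proposed a more forgiving family of rules. Their {\em relaxed} {\sc karp}-{\em based rule} inspects only cycles of at most $k+1$ bids, and tolerates an error of $\epsilon$ per bid. They proved that a compliant bidder is rational up to an additive error of order $\epsilon+\ell^{\max}/k$, where $\ell^{\max}$ is the largest absolute arc length in her bidding graph. The second term grows with the sums of money at stake, and remains even when $\epsilon=0$.

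They also pointed out that, under {\sc warp}, a bidder may be left with no feasible bid. Such a {\em dead end} is usually seen as a flaw in the rule. But it is also a constraint on the bidder. If she does not know which prices will come next, or if she delegates to a proxy that must answer every query, then she can use only those bids that keep all future prices answerable. This prompts our question. How irrational can a bidder be under the relaxed rules if she never risks a dead end?

For $\epsilon=0$ the answer is known: she must be perfectly rational. This follows from the theorem of Saks and Yu~\cite{SY05} that a weakly monotone function with a convex domain and a finite range is cyclically monotone; see also \cite{BCL06,ABH10,AK14}. In the auction setting, Ausubel and Baranov~\cite{AB20} proved that {\sc garp} is essentially the only activity rule that enforces the law of demand, permits straightforward bidding and never produces dead ends. These are the closest results to ours, and they are qualitative. We know of no earlier bound on how far a positive tolerance can accumulate, or on how many rounds it takes to reach a dead end.

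\subsection{Our Results}

There are $n$ indivisible items, and the auctioneer may announce any price vector in a box $[0,B]^n$. In particular, prices may fall as well as rise. Let $A(n,k)\cdot\epsilon$ be the worst possible deviation from rationality, over all $B$, of a bidder who has a bid ready for every price and obeys the relaxed rule. In Sections~\ref{sec:upper} and~\ref{sec:lower} we prove that
\[
A(n,k)=\Theta\Big(\frac{n^2}{k}\Big)\ \text{ if } k\le \frac{n}{1000},
\qquad
A(n,k)\le \frac{k+1+4n}{k+1-4n}\ \text{ if } k\ge 4n\enspace.
\]
In addition, $A(n,k)\le 5n^2-3n$ for every $k$. So relaxed {\sc warp} alone gives a guarantee that is free of the price scale. Notice the abrupt transition: $A(n,k)$ is still of order $n$ at $k=\lfloor n/1000\rfloor$, yet it is below $3$ at $k=8n$. We do not locate the transition more precisely.

In Section~\ref{sec:trap} we make the guarantee effective. Suppose $T$ past bids have a cycle of mean length $\mu<-6n^2\epsilon$. Then the auctioneer can force a violation of relaxed {\sc warp} within $O(n\log(2nT)\log(2n^2B/|\mu|))$ rounds. This applies to the exact rule too, for which we show that $\Omega(n)$ rounds can be needed. Finally, if prices are confined to a suitable two-dimensional convex set, then the tolerance can be amplified exponentially in $n$. Thus convexity, which suffices for the exact theorem, does not suffice for polynomial stability.

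\section{Relaxed Bidding Rules}\label{sec:model}

We first recall the rules of \cite{BV15}, and then say what it means to avoid dead ends.

\subsection{Cycles of Bids}

A {\em bid} is a pair $(p,x)$ consisting of a price vector $p\in\mathbb R^n$ and a bundle $x\in\{0,1\}^n$. A {\em cycle} of cardinality $L\ge1$ is a cyclic sequence of bids $(p_1,x_1),\dots,(p_L,x_L)$, with repetitions allowed. Its {\em length} is
\[
\sum_{t=1}^L p_t\cdot(x_{t+1}-x_t)\enspace,
\]
and its {\em mean length} is its length divided by $L$. For a set $S$ of bids, let $\mu(S)\le 0$ be the infimum of the mean lengths of its cycles. We say that $S$ obeys the {\em $(k,\epsilon)$-rule}, where $k\ge1$ and $\epsilon\ge0$, if all its cycles of cardinality at most $k+1$ have mean length at least $-\epsilon$. Each of these rules implies the case $k=1$, which is relaxed {\sc warp}:
\begin{equation}\label{eq:warp}
(p-q)\cdot(x-y)\le 2\epsilon\qquad\text{for all }(p,x),(q,y)\in S\enspace.
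\end{equation}

For $\delta\ge0$, a {\em $\delta$-approximate virtual valuation function} is a function $v$ with $v(x)-p\cdot x\ge v(y)-p\cdot y-\delta$ for every $(p,x)\in S$ and every bundle $y$. By \cite[Theorem~3.2]{BV15}, one exists if and only if $\mu(S)\ge-\delta$. The theorem is stated for finite $S$. Since there are finitely many bundles, its proof also covers infinite sets with bounded prices, with infima as arc lengths. So $-\mu(S)$ is precisely the additive deviation from rationality.

We will use two simple observations. First, adding a fixed vector to all the prices does not change the length of any cycle. Second, define the {\em cost} of an arc from $(p,x)$ to $(q,y)$ to be $x\cdot(q-p)$. Then the total cost of a cycle equals the length of the reversed cycle. Hence both $\mu$ and the bidding rules may be expressed using costs in place of lengths.

\subsection{Bidding Plans}

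A {\em plan} on a set $P$ of prices is a set of bids, with prices in $P$, that contains at least one bid at every $p\in P$. A bidder who follows a compliant plan never meets a dead end. The {\em amplification factor} $A(n,k)$ is the supremum of $-\mu(S)/\epsilon$ over all $B,\epsilon>0$ and all plans $S$ on $[0,B]^n$ that obey the $(k,\epsilon)$-rule.

One could instead let the bidder improvise. This would not affect our bounds. To bound the length of a given cycle to a given precision, our proofs request only finitely many further bids. Thus they apply to any history from which the bidder can avoid dead ends indefinitely.

\section{Approximate Rationality of Bidding Plans}\label{sec:upper}

In this section we may request a bid at any price in $[0,B]^n$, and all the bids obey the $(k,\epsilon)$-rule. Fix a precision $\eta>0$ and set $\gamma=2\epsilon+2\eta$.

We will integrate demand along paths in price space, as is usual in the exact theory~\cite{AK14}. The point is to use only axis-parallel paths. Along each segment of such a path just one item matters, however many bundles are demanded on the way.

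\subsection{Thresholds and Staircases}

Take a line across the box in coordinate direction $i$. We assign it a {\em threshold} $\theta$ by bisection, much as one finds a marginal value from demand queries~\cite{BN09}. If the bid at $p_i=0$ omits item $i$, set $\theta=0$. Otherwise, if the bid at $p_i=B$ contains $i$, set $\theta=B$. Otherwise, bisect until we have a bid containing $i$ and, at most $\eta$ above it, a bid omitting $i$. Let $\theta$ be the price of $i$ in the former. In all cases:
\begin{itemize}
\item if $\theta>0$, then some bid on the line with $p_i=\theta$ contains $i$;
\item if $\theta<B$, then some bid on the line with $p_i\le\theta+\eta$ omits $i$.
\end{itemize}
This takes $O(\log(2+B/\eta))$ bids, and is done at most once per line. Our first lemma is an approximate form of a standard tool of Nisan and Ronen~\cite{NR01}.

\begin{lemma}\label{lem:threshold}
Let $(p,x)$ be a bid. Take a line in direction $i$ whose other coordinates $r_j$ satisfy $r_j\le p_j$ when $x_j=1$, and $r_j\ge p_j$ when $x_j=0$. Then its threshold satisfies $\theta>p_i-\gamma$ if $x_i=1$, and $\theta<p_i+\gamma$ if $x_i=0$.
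\end{lemma}
\begin{proof}
For a bid $(r,y)$ on the line, $(r_j-p_j)(y_j-x_j)\ge0$ for all $j\ne i$. So (\ref{eq:warp}) gives $(r_i-p_i)(y_i-x_i)\le2\epsilon$. If $x_i=1$, then either $\theta=B$, or a bid omitting $i$ shows that $p_i\le\theta+\eta+2\epsilon$. If $x_i=0$, then either $\theta=0$, or a bid containing $i$ shows that $\theta\le p_i+2\epsilon$. \qed
\end{proof}

A {\em leg} in direction $i$ is an ordered pair $(p,q)$ of prices that agree outside coordinate $i$. Its {\em weight} is
\[
w(p,q)=\min(\theta,q_i)-\min(\theta,p_i)\enspace,
\]
where $\theta$ is the threshold of its line. This is the signed length of the part of the leg lying below $\theta$. Weights are additive along a line and change sign under reversal. A {\em staircase} is a sequence of consecutive legs, and its weight is the sum of their weights.

The next lemma converts arcs into staircases and back.

\begin{lemma}\label{lem:convert}
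Let $(p,x)$ be a bid and let $q$ be a price.
\begin{itemize}
\item[(a)] There is a staircase $\sigma$ from $p$ to $q$, with one leg in each direction, such that $w(\sigma)\le x\cdot(q-p)+n\gamma$.
\item[(b)] If $(p,q)$ is a leg, then there is a path of two arcs from $(p,x)$ to any bid at $q$ whose cost is at most $w(p,q)+\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) First change the coordinates $i$ for which $x_i=1$ and $q_i\le p_i$, or $x_i=0$ and $q_i\ge p_i$. Lemma~\ref{lem:threshold} applies to the line of each such leg, so the leg has weight at most $x_i(q_i-p_i)+\gamma$. Then change the other coordinates. Each of these legs either rises with $x_i=1$ or falls with $x_i=0$. Its weight is therefore at most $x_i(q_i-p_i)$, whatever its threshold.

(b) Suppose the leg rises. Pass through a bid at the point $r$ of the leg with $r_i$ closest to $\theta+\gamma$. The first arc costs at most $r_i-p_i\le w(p,q)+\gamma$. If $r\ne q$ then $r_i\ge\theta+\gamma$, so the bid at $r$ omits $i$ by Lemma~\ref{lem:threshold}. Hence the second arc costs zero.

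If the leg falls, take $r_i$ closest to $\theta-\gamma$. The first arc costs at most zero. If $r\neq q$ then the bid at $r$ contains $i$. Hence the second arc costs $q_i-r_i\le w(p,q)+\gamma$. \qed
\end{proof}

\subsection{Closed Staircases}

For a rational bidder with exact thresholds, closed staircases have weight zero. We now show that relaxed {\sc warp} makes this nearly true for rectangles, regardless of their size. The picture behind the proof is the familiar one for two-item mechanisms; see \cite{CKV08}.

\begin{lemma}\label{lem:closed}
A staircase around an axis-parallel rectangle has weight at most $5\gamma$ in absolute value. A closed staircase with $j\le(k+1)/2$ legs has weight at most $2j\gamma$ in absolute value.
\end{lemma}
\begin{proof}
For the second claim, Lemma~\ref{lem:convert}(b) turns a closed staircase of weight $w$ into a cycle of $2j$ bids with cost at most $w+j\gamma$. So $w\ge-2j\epsilon-j\gamma\ge-2j\gamma$. Now apply this to the reversed staircase as well.

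For the first claim, let the rectangle be $[a_1,b_1]\times[a_2,b_2]$ in coordinates $1$ and $2$. The other prices are constant, so the other items play no role in (\ref{eq:warp}). Let $\alpha_0,\alpha_1$ be the thresholds of the bottom and top lines, truncated to $[a_1,b_1]$. Let $\beta_0,\beta_1$ be those of the left and right lines, truncated to $[a_2,b_2]$. Put $d_1=\alpha_1-\alpha_0$ and $d_2=\beta_1-\beta_0$. The weight of the staircase is $\pm(d_1-d_2)$.

For a bid $(r,y)$ in the rectangle, Lemma~\ref{lem:threshold} gives
\[
\begin{array}{lll}
y_1y_2=11\ \Rightarrow\ &\alpha_0>r_1-\gamma,\quad&\beta_0>r_2-\gamma;\\
y_1y_2=00\ \Rightarrow\ &\alpha_1<r_1+\gamma,&\beta_1<r_2+\gamma;\\
y_1y_2=10\ \Rightarrow\ &\alpha_1>r_1-\gamma,&\beta_0<r_2+\gamma;\\
y_1y_2=01\ \Rightarrow\ &\alpha_0<r_1+\gamma,&\beta_1>r_2-\gamma.
\end{array}
\]
That lemma also applies to any side on which $r$ lies. These facts and (\ref{eq:warp}) are invariant under exchanging the two items. They are also invariant under the reflection $r_1\mapsto a_1+b_1-r_1$, $y_1\mapsto1-y_1$, which negates both $d_1$ and $d_2$. So we may assume that $d_1\ge|d_2|$. If $d_1\le2\gamma$ we are done. Otherwise, request bids at
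\[
r=(\alpha_0+\gamma,\ \max(\beta_0-\gamma,a_2))\quad\text{and}\quad r'=(\alpha_1-\gamma,\ \min(\beta_1+\gamma,b_2))\enspace.
\]
Both first coordinates lie in $[\alpha_0+\gamma,\alpha_1-\gamma]$, so neither bid is $11$ or $00$. Nor is the bid at $r$ equal to $10$. If $r_2=\beta_0-\gamma$ this follows from the table, and if $r_2=a_2$ it follows from Lemma~\ref{lem:threshold} for the bottom line. Thus the bid at $r$ is $01$. Symmetrically, the bid at $r'$ is $10$. By (\ref{eq:warp}),
\[
2\epsilon\ \ge\ (r_1'-r_1)-(r_2'-r_2)\ \ge\ (d_1-2\gamma)-(d_2+2\gamma)\enspace.
\]
Hence $0\le d_1-d_2\le5\gamma$. \qed
\end{proof}

Let $p^{[a]}=(p_1,\dots,p_a,0,\dots,0)$. The {\em standard staircase} of $p$ visits $p^{[0]},p^{[1]},\dots,p^{[n]}$ in turn. Denote its weight by $W(p)$. We will use $W$ as a potential function.

\begin{lemma}\label{lem:fill}
Let $\sigma$ be a staircase from $p$ to $q$ with one leg in each direction. Then $|W(q)-W(p)-w(\sigma)|$ is at most $5\binom n2\gamma$. It is also at most $8b\lceil n/b\rceil^2\gamma$ for every integer $b$ with $1\le b\le(k+1)/8$.
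\end{lemma}
\begin{proof}
Cut $\sigma$ into $\lceil n/b\rceil$ pieces of at most $b$ legs. Let $\tau$ be a piece, from $r$ to $s$, and let $\tau^{[a]}$ be its image under $p\mapsto p^{[a]}$. Cut $[0,n]$ into $\lceil n/b\rceil$ integer intervals $[a,a']$ of length at most $b$. For each interval, form a closed staircase as follows. Follow $\tau^{[a]}$, then the standard staircase of $s$ up to $s^{[a']}$, then $\tau^{[a']}$ backwards, and then the standard staircase of $r$ back to $r^{[a]}$.

The weights of these closed staircases sum to $W(s)-W(r)-w(\tau)$. Each has at most $4b$ legs, so summing over the pieces and applying Lemma~\ref{lem:closed} gives the second bound.

For the first bound, use the same decomposition with $b=1$. Then $\tau$ is one leg, in direction $i$ say. The closed staircases with $a<i$ lie on a line and have weight zero. The remaining $n-i$ are rectangles. So there are $\binom n2$ rectangles in total. \qed
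\end{proof}

\subsection{Guarantees Independent of the Price Scale}

\begin{theorem}\label{thm:upper}
For all $n$ and $k$ we have $A(n,k)\le5n^2-3n$. For $k\le4n$ we have $A(n,k)=O(n^2/k)$.
\end{theorem}
\begin{proof}
Let $E\gamma$ be either of the bounds in Lemma~\ref{lem:fill}. By Lemma~\ref{lem:convert}(a), the cost of any arc satisfies
\[
x\cdot(q-p)\ \ge\ W(q)-W(p)-(n+E)\gamma\enspace.
\]
The potentials cancel around a cycle, so $\mu(S)\ge-(n+E)\gamma$. Letting $\eta\to0$ gives $A(n,k)\le2(n+E)$. The choice $E=5\binom n2$ proves the first claim, and also the second when $k<7$. For $7\le k\le4n$, take $b=\lfloor(k+1)/8\rfloor\le n$, so that $E\le32n^2/b$. \qed
\end{proof}

Replacing prices by negated values gives a statement about mechanisms. Take an allocation rule $x$ for an agent whose additive values for $n$ items range over $[0,B]^n$, and suppose $(v-v')\cdot(x(v)-x(v'))\ge-2\epsilon$ for all $v,v'$. Then there are payments under which no misreport gains more than $(5n^2-3n)\epsilon$.

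Once $k$ is large enough to accommodate two whole standard staircases, we can do much better. The averaging over subpaths in the next proof is borrowed from \cite{BV15}. There a subpath is closed by a single arc, whereas here we close it by a staircase.

\begin{theorem}\label{thm:largek}
If $k\ge4n$ then $A(n,k)\le\frac{k+1+4n}{k+1-4n}$.
\end{theorem}
\begin{proof}
Take a cycle with cardinality $L$ and cost $C$, and set $j=k+1-4n$. For each $t$, follow the cycle for $j$ arcs from its $t$-th bid, at cost $C_t$ say. The two standard staircases lead from $p_{t+j}$ to the origin and on to $p_t$. By Lemma~\ref{lem:convert}(b), they yield $4n$ arcs that complete a cycle of cardinality $k+1$. Therefore
\[
C_t+W(p_t)-W(p_{t+j})+2n\gamma\ \ge\ -(k+1)\epsilon\enspace.
\]
Summing over $t$ gives $jC\ge-L\,((k+1)\epsilon+2n\gamma)$. Now let $\eta\to0$. \qed
\end{proof}

\section{Plans that Exploit the Tolerance}\label{sec:lower}

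Theorem~\ref{thm:largek} may suggest that the bound $n^2/k$ is wasteful. In fact it is tight for all $k$ up to a constant fraction of $n$. To show this, we consider a bidder who has a genuine valuation function, but who resolves near-ties using small bonuses that are not globally consistent.

\subsection{Locally Rational Bidders}

As prices may be translated, we allow them to be negative for now. Let $\Pi$ be a linear space of prices such that any two bundles differ in price at some $p\in\Pi$. We will have $\Pi=\mathbb R^n$ everywhere except in Section~\ref{sec:restricted}. Fix a valuation $V$. The {\em regret} of a bundle $y$ at $p$ is
\[
R_p(y)=\max_z\,(V(z)-p\cdot z)-(V(y)-p\cdot y)\enspace.
\]
A {\em cell} is the set of all bundles with zero regret at some $p\in\Pi$; compare the demand complex of \cite{BK19}. Choose $\kappa>0$ so that:
\begin{itemize}
\item at each $p\in\Pi$, the bundles with regret below $\kappa$ lie in a common cell;
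\item each two-element cell is the zero-regret set at some price where all other bundles have regret at least $2\kappa$.
\end{itemize}
Such a $\kappa$ exists. Indeed, suppose a set of bundles lies in no cell. The infimum over $p$ of its largest regret is the value of a linear program, so it is attained and is positive. Moreover, there are only finitely many sets of bundles.

Fix $M\ge1$ and $\lambda>0$. Let $Z$ be a set of bundles and let $f:Z\to[-M,M]$. We say that a bid $(p,x)$ is {\em guided by} $(Z,f)$ if $Z$ contains every bundle with regret below $\kappa$ at $p$, and $x$ maximizes $V(y)+\lambda f(y)-p\cdot y$ over $y\in Z$.

\begin{lemma}\label{lem:guided}
For every $K\ge1$ there is a $\lambda>0$ with the following properties. When $\Pi=\mathbb R^n$ we may take $\lambda=\kappa/(4KM)$.
\begin{itemize}
\item[(a)] Take a cycle of at most $K$ bids $(p_t,x_t)$, guided by pairs $(Z_t,f_t)$. If $x_{t+1}\notin Z_t$ for some $t$, then its length is non-negative. Otherwise its length is at least $\lambda\sum_t(f_t(x_{t+1})-f_t(x_t))$.
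\item[(b)] Let $\{x,y\}\subseteq Z$ be a two-element cell and let $0<\delta\le1$. Then some bid $(p,x)$ guided by $(Z,f)$ has
$p\cdot(y-x)=V(y)-V(x)+\lambda(f(y)-f(x)+\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
For each ordered pair of distinct bundles $x,y$, choose $d\in\Pi$ with $d\cdot(y-x)=1$. Let $C\ge1$ bound $|d\cdot(z-z')|$ over all these $d$ and all bundles $z,z'$. When $\Pi=\mathbb R^n$, signed coordinate vectors give $C=1$. Set $\lambda=\kappa/(4KMC)$.

(a) The values of $V$ cancel around the cycle, so its length is $\sum_t(R_{p_t}(x_{t+1})-R_{p_t}(x_t))$. If $x_{t+1}\in Z_t$, the $t$-th term is at least $\lambda(f_t(x_{t+1})-f_t(x_t))\ge-2\lambda M$. Since $Z_t$ contains a bundle of zero regret, we have $R_{p_t}(x_t)\le2\lambda M$. So if $x_{t+1}\notin Z_t$, the term is at least $\kappa-2\lambda M$, and the whole sum is at least $\kappa-2K\lambda M\ge0$.

(b) Start from a price at which $x$ and $y$ have zero regret and all other bundles have regret at least $2\kappa$. Add $\lambda(f(y)-f(x)+\delta)\,d$ to it. This gives the required equation, and it changes each difference of regrets by at most $3\lambda MC\le3\kappa/4$. The regret of every other bundle thus exceeds that of $x$ by more than $\kappa$, and $\kappa>2\lambda M$. Finally, once the bonus $\lambda f$ is included, $x$ beats $y$ by $\lambda\delta$. \qed
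\end{proof}

\subsection{A Ring of Subcubes}

We now design a valuation under which demand can jump a long way only along one long ring. Assume that $k\le n/1000$. Let $m$ be the largest power of two with $2m+3\le n$, and set
\[
N=2m,\qquad h=m/8,\qquad Q=h-1\enspace.
\]
Then $Q\ge(n-35)/32$, so $8(k+1)\le Q$ and $k+1<N$. We use two {\em blocks} of $m$ items, numbered $0$ and $1$, and three {\em marker} items. The bidder never bids on any other item, so we ignore them.

The Hadamard code consists of the $m$ linear functions on $\mathbb F_2^{\log_2m}$, viewed as words in $\{0,1\}^m$. Two distinct words differ in $m/2$ positions. Given three distinct words, there are $m/4$ positions at which the first two agree and the third differs. For each $c\in\mathbb Z_N$, assign a word $z_c$ to block $c\bmod2$, using every word once in each block. Let $\rho_c(x)$ be the Hamming distance from $z_c$ to that block of $x$, and put
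\[
g_c(x)=\max(h-\rho_c(x),0),\qquad a_c(x)=\min(g_c(x),Q)\enspace.
\]
For each $x$, at most one $g_c(x)$ of each parity is non-zero. Write $a(x)=(a_c(x))_c\in\mathbb R^N$.

Let $F_c$ be the subcube of bundles in which block $c\bmod 2$ equals $z_c$, the other block agrees with $z_{c-1}$ and $z_{c+1}$ wherever these two agree, and all three markers equal $c\bmod2$. Distinct subcubes $F_c$ are at distance at least three. The {\em ends} of $F_c$ are its two bundles $y_c^\pm$ whose other block equals $z_{c\pm1}$. Observe that $y_c^-$ and $y_{c-1}^+$ differ only in their markers. Let $F=\bigcup_cF_c$ and define
\[
V(x)=\begin{cases}
-\sum_cg_c(x)^2&\text{if }x\notin F,\\
-m^2+1&\text{if $x$ is an end of some }F_c,\\
-m^2&\text{for all other }x\in F.
\end{cases}
\]

\begin{lemma}\label{lem:cells}
If a cell of $V$ meets $F_c$, then all its bundles are within distance one of $F_c$. If a cell avoids $F$, then $\|a(x)-a(y)\|_1\le8$ for any two of its bundles $x,y$.
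\end{lemma}
\begin{proof}
Let $x^i$ denote $x$ with coordinate $i$ flipped. If $x$ and $y$ share a cell and $x_i\ne y_i$, then $x^i+y^i=x+y$, and so
\begin{equation}\label{eq:exchange}
V(x^i)+V(y^i)\le V(x)+V(y)\enspace.
\end{equation}
Note also that a bundle outside $F$ has at most one neighbour in $F$.

Suppose that $x\in F_c$ and that $y$ is at distance at least two from $F_c$. Then $y$ differs from $x$ in two coordinates $i$ that are fixed on $F_c$, and $x^i\notin F$ for both. If $y\notin F$, choose one of them with $y^i\notin F$; otherwise choose either. The pair $x^i,y^i$ has fewer members in $F$ than the pair $x,y$. As $-2h^2\le V\le0$ outside $F$ and $m^2=64h^2$, this contradicts (\ref{eq:exchange}).

Now suppose that $x,y\notin F$ and $g_c(x)\ge g_c(y)+3$. We claim that there are three coordinates $i$, with $x_i\neq y_i$, whose exchange strictly lowers the combined penalty $\sum_d(g_d(x)^2+g_d(y)^2)$.

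First, assume that $g_d(y)>0$ for some $d\ne c$ of the same parity as $c$. There are at least $m/2-2h\ge3$ positions at which $z_c$ and $z_d$ differ, $x$ agrees with $z_c$, and $y$ agrees with $z_d$. Exchanging any of these lowers the penalty of both bundles.

Second, assume there is no such $d$. Since $\rho_c(y)\ge\rho_c(x)+3$, there are three positions at which $x$ agrees with $z_c$ and $y$ does not. Exchanging one lowers the penalty of $x$ by $2g_c(x)-1$, and raises that of $y$ by at most $2g_c(y)+1$. This proves the claim.

One of the three exchanges keeps both bundles outside $F$, contradicting (\ref{eq:exchange}). Hence $|a_c(x)-a_c(y)|\le2$ for all $c$. At most four of these differences are non-zero. \qed
\end{proof}

The bonuses will come from the skew-symmetric form
\[
\omega(u,v)=\sum_{c\in\mathbb Z_N}(u_cv_{c+1}-u_{c+1}v_c)\enspace,
\]
which satisfies $|\omega(u,v)|\le\|u\|_1\|v\|_1$. Let $e_c$ be the unit vectors of $\mathbb R^N$, and put
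\[
\Gamma_c=\{Qe_c+\alpha e_{c'}:\ c'=c\pm1,\ 0\le\alpha\le Q\}\enspace.
\]
If $x$ is within distance one of $F_c$, then $a(x)\in\Gamma_c$. Indeed, $a_c(x)=Q$, and $\rho_d(x)\ge m/4-1\ge h$ for each $d\ne c\pm1$ of the other parity. The union $\Gamma=\bigcup_c\Gamma_c$ is a closed polygon. Position along it is measured by the map $\pi:\Gamma\to\mathbb R/2NQ\mathbb Z$ given on $\Gamma_c$ by $\pi(u)=2Qc+u_{c+1}-u_{c-1}$.

\begin{lemma}\label{lem:form}
\begin{itemize}
\item[(a)] If $o,u,v\in\Gamma_c$, then $\omega(o,v-u)=Qd$ for a real number $d\equiv\pi(v)-\pi(u)$ with $|d|\le2Q$.
\item[(b)] If $u,v\in\Gamma$ and $\|u-v\|_1<Q$, then $|\omega(u,v)-Qd|\le\|u-v\|_1^2$ for a real number $d\equiv\pi(v)-\pi(u)$ with $|d|\le2Q$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The vector $v-u$ is supported on $c\pm1$, so only the component $Qe_c$ of $o$ contributes. Take $d=(v_{c+1}-v_{c-1})-(u_{c+1}-u_{c-1})$.

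(b) Let $u\in\Gamma_c$. Then $v_c>0$, so $v$ lies in $\Gamma_{c-1}$, $\Gamma_c$ or $\Gamma_{c+1}$. If $v\in\Gamma_c$, apply (a) with $o=u$. If $v\in\Gamma_{c+1}$, then $u_{c+1}>0$ as well. So $u=Qe_c+(Q-\alpha)e_{c+1}$ and $v=(Q-\beta)e_c+Qe_{c+1}$ with $\alpha,\beta\ge0$. Then $\omega(u,v)=Q(\alpha+\beta)-\alpha\beta$, and we take $d=\alpha+\beta=\|u-v\|_1$. The last case follows by exchanging $u$ and $v$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le k\le n/1000$ we have $A(n,k)=\Theta(n^2/k)$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, only the lower bound remains. In each cell $Z$ fix a bundle $o_Z$, and let $f_Z(y)=\omega(a(o_Z),a(y))$. Let $M$ bound all these functions, and apply Lemma~\ref{lem:guided} with $K=k+1$. Let $S$ be the set of all bids guided by some $(Z,f_Z)$. By the choice of $\kappa$, it contains a bid at every price.

We claim that $S$ obeys the $(k,\epsilon)$-rule with $\epsilon=128(k+1)\lambda$. Take a cycle of $L\le k+1$ bids. By Lemma~\ref{lem:guided}(a), we may assume that $x_{t+1}\in Z_t$ for all $t$. Write $u_t=a(x_t)$ and $o_t=a(o_{Z_t})$. It suffices to show that
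\begin{equation}\label{eq:sum}
\Big|\sum_{t=1}^L\omega(o_t,u_{t+1}-u_t)\Big|\ \le\ 128L^2\enspace.
\end{equation}

Call arc $t$ {\em fast} if $Z_t$ meets $F$, and {\em slow} otherwise. Consider a run of $j$ slow arcs from $u=u_s$ to $v=u_{s+j}$. By Lemma~\ref{lem:cells}, each of its arcs has $\|u_{t+1}-u_t\|_1\le8$ and $\|o_t-u\|_1\le8j$. So the run contributes $\omega(u,v-u)=\omega(u,v)$ to the sum, up to an error of $64j^2$. If all the arcs are slow then $u=v$, and (\ref{eq:sum}) follows.

Otherwise, split the cycle into fast arcs and maximal slow runs. For a fast arc, Lemma~\ref{lem:cells} puts $o_t,u_t,u_{t+1}$ in a common $\Gamma_c$, so Lemma~\ref{lem:form}(a) applies. A maximal slow run of $j$ arcs has both its endpoints on $\Gamma$, at distance at most $8j<Q$, so Lemma~\ref{lem:form}(b) applies. Thus each piece contributes $Qd$, exactly for a fast arc and up to an error of $128j^2$ for a run. The numbers $d$ add up to a multiple of $2NQ$, because the cycle is closed. But their total is at most $2QL<2NQ$ in absolute value. So it is zero, and (\ref{eq:sum}) holds.

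It remains to find a very negative cycle. The pair $\{y_c^+,y_c^-\}$ is a cell: force the fixed coordinates of $F_c$ by extreme prices, and price the other items at zero. Any two adjacent bundles also form a cell: force their common coordinates, and price the remaining item at its marginal value. Now move from $y_c^+$ to $y_c^-$, flip the three markers one at a time to reach $y_{c-1}^+$, and continue around the ring. Apply Lemma~\ref{lem:guided}(b) to each of these $4N$ steps $(x,y)$, with $Z=\{x,y\}$ and $\delta=1$. The difference $f_Z(y)-f_Z(x)$ is $-2Q^2$ for a step across a subcube, and zero for a marker flip. So we obtain a cycle in $S$ of mean length $\lambda(1-Q^2/2)$.

Translate the prices so that this cycle lies in a box $[0,B]^n$, and restrict $S$ to the box. The resulting plan shows that
\[
A(n,k)\ \ge\ \frac{Q^2/2-1}{128(k+1)}\ =\ \Omega(n^2/k)\enspace,
\]
as required. \qed
\end{proof}

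\section{Forcing a Dead End}\label{sec:trap}

We have seen that a sufficiently irrational bidder cannot satisfy relaxed {\sc warp} for ever. This would be of little comfort if it took exponentially many rounds to expose her. We now determine how many rounds are needed, up to logarithmic factors.

\subsection{A Strategy for the Auctioneer}

\begin{theorem}\label{thm:trap}
Let $\epsilon\ge0$, and suppose that $T$ bids at prices in $[0,B]^n$ have minimum mean cycle length $\mu<-6n^2\epsilon$. By adaptively choosing prices in $[0,B]^n$, the auctioneer can force a violation of (\ref{eq:warp}) within
\[
O\big(n\,\log(2nT)\,\log(2n^2B/|\mu|)\big)
\]
further rounds.
\end{theorem}
\begin{proof}
Set $\gamma=2|\mu|/(5n^2)$ and $\eta=\gamma/2-\epsilon$. Then $\eta\ge\gamma/12$ and $|\mu|>(n+5\binom n2)\gamma$. As $|\mu|\le nB$, each threshold takes $O(\log(2n^2B/|\mu|))$ rounds. Each value of $W$ takes $n$ thresholds. Assume that the bidder keeps satisfying (\ref{eq:warp}).

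Take a cycle of at most $T$ past bids with mean cost $\mu$. The quantities
\[
W(p_{t+1})-W(p_t)-x_t\cdot(p_{t+1}-p_t)
\]
have mean $|\mu|$. Their sum over any subpath is determined by two values of $W$. Repeatedly halve the path, keeping a half on which the mean is at least $|\mu|$. After $O(\log 2T)$ evaluations of $W$, we have one arc, from a bid $(p,x)$ to a price $q$, for which this quantity is at least $|\mu|$.

Find the $n$ thresholds of the staircase $\sigma$ given by Lemma~\ref{lem:convert}(a). Then $W(q)-W(p)-w(\sigma)>5\binom n2\gamma$. Define the {\em excess} of the leg $(r,s)$ of $\sigma$ in direction $i$ to be
\[
W(s)-W(r)-w(r,s)-5(n-i)\gamma\enspace.
\]
The total excess is positive. A second binary search, with $O(\log 2n)$ evaluations of $W$, finds a leg of positive excess.

Finally, find the $O(n)$ thresholds of the $n-i$ rectangles associated with this leg in the proof of Lemma~\ref{lem:fill}. One of the rectangles has weight more than $5\gamma$. After the two further bids requested in the proof of Lemma~\ref{lem:closed}, this is incompatible with (\ref{eq:warp}). \qed
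\end{proof}

\subsection{A Strategy for the Bidder}

Can the factor $n$ be avoided? It cannot, because the bidder can keep moving her inconsistency to places where the auctioneer has not looked. Our argument is in the spirit of the lower bounds of Hirsch, Papadimitriou and Vavasis~\cite{HPV89} for finding fixed points.

\begin{theorem}\label{thm:survive}
For $n\ge8$, there is a history of at most $2n$ bids in a box $[0,B]^n$, with $\mu<0$ and $B/|\mu|=O(n^3)$, from which the bidder can satisfy exact {\sc warp} for $\lfloor n/2\rfloor-3$ further rounds against any auctioneer.
\end{theorem}
\begin{proof}
Take two groups of $m=\lfloor n/2\rfloor$ items, and ignore any remaining item. Let $s(x)\in\{0,\dots,m\}^2$ count the items of $x$ in each group, and let $V=-s_1^2-s_2^2$. If $s_j(x)\ge s_j(y)+2$, then moving a suitable item from $x$ to $y$ raises $V(x)+V(y)$ by at least two. So the regrets of $x$ and $y$ sum to at least two. Hence, at any price, the bundles with regret below one have their counts in a single unit square of the grid. All the bundles with counts in a given unit square form a cell, at prices that are uniform within each group. Marginal values are less than $2m$ in absolute value, so prices $\pm(2m+2)$ force any chosen coordinates with a margin of at least two. Thus Lemma~\ref{lem:guided} holds with $\kappa=1$, where we need part (b) only for adjacent bundles. Take $K=2$, $M=2m$ and $\lambda=1/(16m)$.

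The bidder maintains an antisymmetric function $\alpha$ on the directed edges of the grid. Its anticlockwise sum is $-1$ around one {\em hot} square and zero around every other unit square. The hot square is always among the $(m-2)^2$ {\em inner} squares, those that do not touch the boundary. Initially, $\alpha$ is $\pm1$ on the edges crossed by a straight path from the hot square to the outside, and zero elsewhere. She can move the hot square to an adjacent square by changing $\alpha$ by one on their common edge.

To bid at a price, she picks a square containing the counts of all the bundles with regret below one, and makes sure that it is not hot. Then $\alpha$ gives the differences of a function $f$ on the corners of that square, which we take to vanish at one corner. She makes a bid guided by the cell of the square and by $f\circ s$. The square is now {\em used}, and she never again changes $\alpha$ on its edges.

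Any two such bids satisfy exact {\sc warp}. Indeed, by Lemma~\ref{lem:guided}(a) we may assume that both count vectors lie in both squares. They are then joined by edges common to the two squares, so the two differences of $f$ cancel.

For the initial history, take a closed path of $4m$ adjacent bundles whose counts run anticlockwise around the boundary of the grid. Apply Lemma~\ref{lem:guided}(b) to each step, using a boundary square and $\delta=1/(8m)$. The sum of $\alpha$ around the boundary is $-1$, so this cycle has length $-\lambda/2$. Thus $|\mu|\ge1/(128m^2)$, and after translation the prices lie in a box with $B=O(m)$.

Call a row or column of inner squares {\em clean} if none of its squares has been used. The bidder keeps the hot square in a clean row and a clean column. In each of the first $m-3$ rounds, some row and some column will remain clean even after her chosen square is used. Before bidding, she moves the hot square along its own row to that column, and then along that column to that row. This changes no edge of a previously used square. It changes each value of $\alpha$ by at most one, so $|f|\le2m$ throughout. \qed
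\end{proof}

For this history Theorem~\ref{thm:trap} uses $O(n\log^2n)$ rounds, so it is optimal up to a factor $O(\log^2n)$.

\subsection{Restricted Prices}\label{sec:restricted}

Our auctioneer changes one price at a time, in either direction. We end by examining what happens when she cannot.

\subsubsection{Ascending Prices.}
If $q\ge p$, then $(q-p)\cdot(0-x)\le0$ for every bundle $x$. So when prices only rise, {\sc warp} always permits the empty bundle, and there are no dead ends. In an ascending auction, our guarantees therefore apply only when the bidder can also be queried off the price path, for example through a proxy.

\subsubsection{Convex Price Sets.}
The Saks--Yu theorem holds on every convex set of prices. Theorem~\ref{thm:upper} does not, even with any other polynomial in place of $5n^2-3n$.

\begin{theorem}\label{thm:convex}
For every even $n$, there is a two-dimensional convex set of non-negative prices and a plan $S$ on it that obeys the $(1,\epsilon)$-rule for some $\epsilon>0$, yet has $-\mu(S)\ge(2^{n/2}-3)\,\epsilon/4$.
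\end{theorem}
\begin{proof}
Let $m=2^{n/2}-1$. Read the two halves of a bundle $x$ as binary numbers, to obtain a bijection $s$ from the bundles to $\{0,\dots,m\}^2$. Let $\Pi$ be the plane of prices for which $p\cdot x$ is a linear function of $s(x)$, and let $V=-s_1^2-s_2^2$. Every cell lies in a unit square of the grid, and any two adjacent grid points form a cell. Fix a bundle $o_Z$ in each cell $Z$, and set $f_Z(y)=\det(s(o_Z),s(y))$. Apply Lemma~\ref{lem:guided} with $K=2$, and let $S$ consist of all bids guided by some $(Z,f_Z)$.

By part (a), a cycle of two bids either has non-negative length or has both its bundles $x,y$ in both its cells $Z,Z'$. In the latter case its length is at least
\[
\lambda\det\big(s(o_Z)-s(o_{Z'}),\,s(y)-s(x)\big)\ \ge\ -4\lambda\enspace.
\]
So the rule holds with $\epsilon=2\lambda$.

Now traverse the boundary of the grid clockwise. Apply part (b) to each of the $4m$ steps $(x,y)$, with $Z=\{x,y\}$ and $\delta=1$. Here $f_Z(y)-f_Z(x)=\det(s(x),s(y))$. These determinants sum to twice the signed area, which is $-2m^2$. So the cycle has mean length $\lambda(1-m/2)=-(m-2)\epsilon/4$. Finally, translate within $\Pi$, and restrict to a parallelogram of non-negative prices that contains the cycle. \qed
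\end{proof}

\end{document}
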